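# On the Power of Lookahead for Matching-Based Load Balancing in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In matching-based load balancing, each of $n$ nodes exchanges load with at most one neighbor per round. If an adaptive adversary picks a connected graph in every round, continuous loads need $\Omega(n^2)$ rounds to balance. Gilbert, Meir, Paz and Schwartzman showed that integral loads can be held at gap $n-1$ forever. We ask how much better one can do when every graph is announced $\ell\ge1$ rounds early.

For continuous loads and $\ell\le\sqrt n$, we show that reducing the gap to the average load takes $\Theta(n^2/\ell)$ rounds. For integral loads and $n$ at least a large constant times $\ell^2$, the adversary can still maintain a gap of $\Omega(n/\ell^2)$ forever. Thus the linear impossibility survives every constant lookahead. Finally, on graphs of maximum degree $\Delta$, the lookahead needed for perfect integral balance is $\Theta(\Delta)$.

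The lower bounds hold for all matching-based algorithms. The upper bounds are centralized.

## 1 Introduction

Load balancing asks a set of processors to share their work evenly by moving it along network links. Moving work is expensive, so one often requires the links used in a round to form a matching. We study this problem in networks that remain connected but may otherwise change arbitrarily between rounds.

Two barriers are known. With total load $T$, Dinitz et al. [DFGN17] proved that $\Omega(n^2)$ rounds are needed to bring the *gap*, the difference between the largest and smallest loads, down to $T/n$. Gilbert et al. [GMPS21] proved that for indivisible loads, an adversary can keep the gap at least $n-1$ forever. They also showed that any positive rate of random edge changes removes this impossibility.

**Adaptivity.** The adversary of [GMPS21] keeps the nodes on a line and reorders each matched pair immediately after its exchange. This speed is essential to the proof. Consider a line with loads $2,1,\dots,1,0$. If it stays fixed for two rounds, we can pass one unit over every odd edge and then over every even edge, and obtain perfect balance.

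**Lookahead.** Many networks change with some notice, for instance when their nodes follow planned routes. We therefore require the adversary to announce each graph $\ell$ rounds before it is used.

Lookahead lets the algorithm turn the adversary's moves against it. Suppose the adversary announces that a heavy node will be moved to the heavy end of the network. The algorithm can empty that node just before it moves, so that the move helps to balance the load. As there is no limit on the size of an exchange, one such trick can outweigh many successful moves of the adversary.

### 1.1 Results

We address three questions.

1. **How much time does lookahead save?** For continuous loads and $1\le\ell\le n$, reaching gap $T/n$ requires $\Omega(n^2/\ell)$ rounds (Theorem 4). A centralized algorithm matches this for $\ell\le\sqrt n$ (Theorem 5).

2. **Does lookahead make integral balancing possible?** No constant lookahead does. For $n\ge2196\ell^2$ and a suitable total load, the adversary can maintain a gap of $\Omega(n/\ell^2)$ forever (Theorem 6). This is our main result. A centralized algorithm reaches gap at most $1+(n-2)/(\ell+1)$ (Proposition 10), so the bound has the right order for constant $\ell$.

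3. **When does the impossibility disappear?** Suppose all degrees are at most $\Delta$, where $2\le\Delta<n$. Perfect integral balance can be prevented if $\ell\le(\Delta-1)/4$. A centralized algorithm achieves it in $O(n\Delta)$ rounds if $\ell\ge3\Delta-3$ (Theorem 12).

In particular, three rounds of lookahead give perfect balance in $O(n)$ rounds on lines, the hard instances of [GMPS21]. Our lower bounds therefore need different graphs.

We use chains of stars whose centers change in every round. A center can alter the load of a leaf only by altering its own. A potential that accounts for these changes gives the time bound. For the impossibility, we must also stop the algorithm from hiding load by passing it from center to center. We do so by enclosing suspect nodes in private stars, reading their loads at the moment of enclosure, and then moving the stars as whole units.

### 1.2 Related work

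The closest results are those of [DFGN17, GMPS21], which have no lookahead. Our potential extends the prefix sums of [GMPS21], and we follow their idea of keeping these sums on one side of a fixed profile. We know of no earlier lower bound for this problem with positive lookahead beyond the trivial $\Omega(n)$ rounds.

Quadratic lower bounds on static paths are known for restricted update rules [FHS15, OT10]. Our bounds allow arbitrary exchanges, including ones that increase the imbalance. The variance potential in Theorem 5 is standard; see [NOOT07].

Delayed adversaries were studied for radio broadcast [AGKM15], and knowledge of future contacts for aggregation [BMT16]. Augustine et al. [AALPR16] use a centralized balancing routine against an oblivious adversary. Kuhn, Lynch and Oshman [KLO10] speed up dissemination when a connected spanning subgraph persists for several rounds. Lookahead gives no such persistence.

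Stars with changing centers are familiar hard instances for random walks [AKL08] and temporal exploration [EHK15]. Lemma 11 is not a new tool: up to its constant it follows from work of Aharoni and Berger [AB06]. We include a proof by Haxell's method [Hax95].

## 2 Preliminaries

**Model.** Each of the $n\ge2$ nodes in $V$ has a nonnegative load $w(v)$, and the total load is $T>0$. The network is *$\tau$-converged* if its gap is at most $\tau$. For integral loads, *perfect balance* means $1$-convergence.

With *lookahead* $\ell$, the adversary first announces the initial loads and connected simple graphs $G_1,\dots,G_\ell$ on $V$. Before round $t$, it sees the loads and announces another such graph $G_{t+\ell}$. The algorithm then chooses a matching in $G_t$. Each matched pair divides its joint load into any two nonnegative parts, which must be integers in the integral case.

For a function $x$ on nodes, we write $x(S)=\sum_{v\in S}x(v)$. In particular, $|x|(S)=\sum_{v\in S}|x(v)|$. We put $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

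**A note on computational models.** Our algorithms see all loads and all announced graphs, and we count only rounds. Our adversaries are deterministic and succeed against every sequence of moves. The lower bounds therefore cover randomized and distributed algorithms too. Since an algorithm may stay idle after reaching its goal, it suffices to examine the loads at periodic checkpoints.

**Rotating stars.** Let $\ell\ge1$, and divide time into *epochs* of $\ell$ rounds. At the start of each epoch, our adversaries fix all graphs of the following epoch. This respects lookahead $\ell$.

An epoch will usually be specified by a partition of $V$ into *stars*, a tree on the stars, and a list of $\ell$ distinct *guards* in each star. In the $i$th round, the $i$th guard of every star is *on duty*. It is adjacent to all other nodes of its star and to the on-duty guards of neighboring stars. There are no other edges, so the graph is a tree.

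We reserve the word *leaf* for nodes that are not guards. At most $\ell$ leaves of a star take part in an exchange during an epoch.

**Lemma 1.** *Let $w,w'$ be the loads before and after an epoch. Let $\Gamma$ be a set of nodes, each on duty in exactly one round. Partition $V\setminus\Gamma$ into cells, and suppose that in each round, every edge lies inside a cell or has an on-duty endpoint in $\Gamma$. Then there are pairwise disjoint sets $\Gamma_Q\subseteq\Gamma$, one per cell $Q$, with*
$$w'(Q\cup\Gamma_Q)=w(Q\cup\Gamma_Q).$$
*In an epoch of stars, if $\Gamma$ consists of all guards and the cells are single leaves $v$, then $\Gamma_v$ can be taken inside the star of $v$.*

*Proof.* Contract each cell, and draw an edge for every exchange that is not inside a cell. Every edge has an on-duty endpoint in $\Gamma$. By the matching constraint, each node of $\Gamma$ is the on-duty endpoint of at most one edge. A component with $q$ nodes of $\Gamma$ thus has at most $q$ edges, and hence at most one cell. Let $\Gamma_Q$ be the nodes of $\Gamma$ in the component of $Q$. The load of each component is conserved.

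A component that contains a cell has exactly $q$ edges, so none of them has two on-duty endpoints. Every edge between stars has two, which proves the last assertion. ∎

It follows that $\sum_Q|w'(Q)-w(Q)|\le|w'-w|(\Gamma)$. Hence, if $f$ is a sum of $1$-Lipschitz functions of individual cell loads, then for every real $a$,
$$f(w)-|w-a|(\Gamma)\ \le\ f(w')+|w'-a|(\Gamma).\tag{1}$$

## 3 Continuous load balancing

### 3.1 The adversary

We describe a framework that is also used in Section 4. Its parameters are integers $r\ge\ell$, $h\ge2r+\ell$ and $k\ge0$. Put $m=6h+2r$ and $K=\lfloor n/m\rfloor$, and assume $K\ge3$.

The adversary maintains *pools* $P_1,\dots,P_K$ of $m$ nodes each, ordered from left to right. The remaining *spare* nodes count as lying to the right of every pool. Let $L_j$ and $R_j$ be the sets of nodes to the left and right of $P_j$.

Time is divided into *phases* of one or two epochs. In the first epoch of a phase, each pool is a star, and these stars form a path. The spare nodes are extra leaves of the last star but belong to no pool. Initially, one leaf of $P_1$ holds all the load.

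At the start of a phase, sort the leaves of each pool by load. We use the following notation, adding the subscript $j$ when needed.

- $C$ is the set of $\ell$ guards of the first epoch.
- $\mathrm{Up}$ and $\mathrm{Low}$ are the $3h$ heaviest and $3h$ lightest leaves.
- $\mathrm{Mid}$ consists of the other $2r-\ell$ leaves, and $\mathrm{Core}=\mathrm{Mid}\cup C$.
- $\mathrm{Top}\subseteq\mathrm{Up}$ and $\mathrm{Bot}\subseteq\mathrm{Low}$ are the $h$ heaviest and $h$ lightest leaves.
- $\mathrm{hi}$ is the least load in $\mathrm{Top}$, $\mathrm{lo}$ is the greatest load in $\mathrm{Bot}$, and $\sigma=\mathrm{hi}-\mathrm{lo}$.
- $a$ is the load of an arbitrary node of $\mathrm{Mid}$, and $\delta=w-a$.

At the end of the phase, each pool *ships* $\mathrm{Top}$ and $k$ core nodes to its left neighbor, and $\mathrm{Bot}$ and $k$ other core nodes to its right neighbor. An end pool keeps a shipment that has no recipient. The next guard set consists of $\ell$ unshipped nodes of $\mathrm{Mid}$.

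The $4h$ nodes of $(\mathrm{Up}\setminus\mathrm{Top})\cup(\mathrm{Low}\setminus\mathrm{Bot})$ are the *stayers*. In each epoch they will be leaves of a single star, so at most $2\ell$ of them change load during a phase.

### 3.2 Analysis

From now on, primes refer to the start of the next phase. For each pool, define
$$N^+=\delta(\mathrm{Up})-\delta_-(\mathrm{Core}),\qquad N^-=-\delta(\mathrm{Low})-\delta_+(\mathrm{Core}).$$
Their sum is
$$\begin{aligned}N&=w(\mathrm{Up})-w(\mathrm{Low})-|\delta|(\mathrm{Core})\\&=|\delta|(P\setminus C)-2|\delta|(\mathrm{Mid})-|\delta|(C).\end{aligned}\tag{2}$$
The *potential* of pool $j$ is
$$\Lambda_j=w(L_j)-w(R_j)+N_j.$$
It measures the imbalance across the middle of the pool, with each core node counted on the side less favorable to the adversary. Initially, $\Lambda_j=T$ for all $j$.

**Claim 2.** *The loads $w'$ on $\mathrm{Mid}'$ lie in $[\mathrm{lo},\mathrm{hi}]$. The loads $w$ on $\mathrm{Mid}$ lie in $[\mathrm{lo}',\mathrm{hi}']$.*

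*Proof.* At least $4h-2\ell$ of the new leaves are unchanged stayers. So at most $2h+2r+\ell\le3h$ new leaves have loads outside $[\mathrm{lo},\mathrm{hi}]$, which gives the first assertion. Each of $\mathrm{Up}$ and $\mathrm{Low}$ contains at least $2h-2\ell\ge h$ unchanged stayers, which gives the second. ∎

Fix $1<j<K$. Put $\varepsilon=1$ on $L_j$, on $\mathrm{Up}$, and on the core nodes shipped left. Put $\varepsilon=-1$ on $R_j$, on $\mathrm{Low}$, and on the core nodes shipped right. Put $\varepsilon=0$ on the set $U$ of unshipped core nodes. Both of our adversaries will ensure that
$$\Lambda_j\le\sum_v\varepsilon(v)w'(v)+|w'-a|(U\setminus C')-|w'-a|(C').\tag{3}$$

**Lemma 3.** *Let $X$ and $Y$ be the shipments that pool $j$ receives from the right and left, respectively. If (3) holds, then*
$$\Lambda'_j\ge\Lambda_j-6r\sigma_j+2(w'-a'_j)_+(X)+2(a'_j-w')_+(Y).$$

*Proof.* By Claim 2, $|a-a'|\le\sigma$. Replacing $a$ by $a'$ therefore changes the right side of (3) by at most $2r\sigma$.

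We have $\varepsilon=1$ on $L'_j$ and $\varepsilon=-1$ on $R'_j$. The new pool has $3h+k$ nodes of each sign. With $\delta'=w'-a'$, it follows that
$$\sum_v\varepsilon(v)w'(v)=w'(L'_j)-w'(R'_j)+\sum_{v\in P'_j\setminus U}\varepsilon(v)\delta'(v).$$
In the last sum, $\varepsilon\delta'=|\delta'|-2(-\varepsilon\delta')_+$. Since $\varepsilon=-1$ on $X$ and $\varepsilon=1$ on $Y$, we obtain
$$\begin{aligned}\Lambda_j-2r\sigma\le{}&w'(L'_j)-w'(R'_j)+|\delta'|(P'_j\setminus C')-|\delta'|(C')\\&-2\delta'_+(X)-2\delta'_-(Y).\end{aligned}$$
By (2), the first line on the right equals $\Lambda'_j+2|\delta'|(\mathrm{Mid}')$. By Claim 2, this is at most $\Lambda'_j+4r\sigma$. ∎

**Theorem 4.** *For $1\le\ell\le n$, every matching-based algorithm with lookahead $\ell$ needs $\Omega(n^2/\ell)$ rounds in the worst case to reach $(T/n)$-convergence. This holds even on trees of maximum degree $52\ell$.*

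*Proof.* If $n<182\ell$, use a static line with all load at one end. This takes at least $n-1=\Omega(n^2/\ell)$ rounds.

Otherwise, take $r=\ell$, $h=4\ell$ and $k=0$, so that $m=26\ell$ and $K\ge7$. A phase is one epoch, and $C'=\mathrm{Mid}$. The next epoch is thus determined at the start of the current one. All degrees are at most $2m$.

Apply (1) with $\Gamma=C$, taking as cells $L_j$, $R_j$ and the individual leaves of $P_j$. The function $f(w)=\sum_v\varepsilon(v)w(v)-|w-a|(\mathrm{Mid})$ gives exactly (3).

At least $3\ell$ nodes of every shipment keep their loads. For $1<j<K$, Lemma 3 therefore gives
$$\begin{aligned}\Lambda'_j-\Lambda_j&\ge-6\ell(\mathrm{hi}_j-\mathrm{lo}_j)+6\ell(\mathrm{hi}_{j+1}-\mathrm{lo}_{j-1})\\&=6\ell(z_j-z_{j-1}),\end{aligned}$$
where $z_j=\mathrm{hi}_{j+1}+\mathrm{lo}_j\ge0$.

Let $s_j=\min(j-1,K-j)$, $S=\sum_js_j=\lfloor(K-1)^2/4\rfloor$, and $\Psi=\sum_js_j\Lambda_j$. Initially $\Psi=ST$. Since $h\sum_j\mathrm{hi}_j\le T$, summation by parts yields
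$$\Psi'-\Psi\ge-6\ell\sum_{j<K}z_j\ge-12\ell T/h=-3T.$$

Suppose a phase starts with gap at most $\tau=T/n$. Then $N_j\le m\tau/2$ and $w(L_j)-w(R_{K+1-j})\le(j-1)m\tau$. As $s_j=s_{K+1-j}$,
$$\Psi\le\sum_js_j\left(j-\tfrac12\right)m\tau=SKm\tau/2\le ST/2.$$
At least $S/6$ epochs must have elapsed. Convergence thus takes more than $\ell(S/6-1)$ rounds, which is $\Omega(n^2/\ell)$ because $S\ge9$. ∎

### 3.3 A matching upper bound

With lookahead, we can choose the matchings for a whole window first and decide on the amounts afterwards.

**Theorem 5.** *For continuous loads, $1\le\ell\le\sqrt n$ and $0<\tau\le T/2$, a centralized matching-based algorithm with lookahead $\ell$ reaches $\tau$-convergence in*
$$O\!\left(\frac1\ell\min\left\{n^2\log\frac T\tau,\ \frac{nT}\tau\right\}\right)$$
*rounds.*

*Proof.* Let $\Phi=\sum_v(w(v)-T/n)^2$ and $\rho=\ell^2/(512n)$. We show that a window of $\ell$ rounds starting with gap $g>0$ can decrease $\Phi$ by at least $\rho g^2$. In planning the window, all loads are those at its start, measured from the minimum, so they lie in $[0,g]$.

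If some edge in the window has load difference at least $g/4$, averaging over it decreases $\Phi$ by at least $g^2/32$. Assume there is no such edge.

We grow a forest on the nodes of load at least $g/4$, adding a matching from each graph in turn. If a component ever contains two loads differing by at least $g/8$, we send $g/16$ over each edge of the path between them, in that edge's round. Every sender can afford this, and $\Phi$ drops by at least $g^2/128$. Assume this never happens either.

In each graph, follow a path from a heaviest node towards a lightest one, stopping at the first load below $g/2$. All nodes visited have load at least $g/4$. Contracting the forest components gives a simple path from a component of mean above $7g/8$ to one of mean below $5g/8$. On either its odd or its even edges, the absolute differences of means sum to at least $g/8$. Add these edges to the forest. They merge disjoint pairs of components, and so form a matching.

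For a merge of $A$ and $B$, let $d\ge0$ be the mean of $A$ minus the mean of $B$. There are fewer than $n$ merges, and $\sum d\ge\ell g/8$. Put $b=\ell g/(32n)$. The merges with $d\ge2b$ have $\sum d\ge\ell g/16$. For each of them, route $b$ units along the forest, evenly from $A$ and evenly to $B$.

Execute the net flow on each edge in its round. A node is involved in at most $\ell$ merges, so it sends at most $\ell b\le g/32$ in total. No load becomes negative.

The displacement vectors $b(\mathbf 1_B/|B|-\mathbf 1_A/|A|)$ are pairwise orthogonal, since each sums to zero and later ones are constant on its support. Each therefore decreases $\Phi$ by at least $2bd-2b^2\ge bd$. The total decrease is at least $b\ell g/16=\rho g^2$.

Finally, $g^2/2\le\Phi\le\min(ng^2,Tg)\le T^2$. Each window multiplies $\Phi$ by at most $1-\rho/n$, which gives the first bound. Each window also increases $1/\Phi$ by at least $\rho/T^2$, so $\Phi\le T\tau$ after $\lceil T/(\rho\tau)\rceil$ windows. Within as many further windows the gap is at most $\tau$, which gives the second bound. ∎

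## 4 Integral load balancing

### 4.1 Impossibility despite lookahead

**Theorem 6.** *Let $\ell\ge1$ and $n\ge2196\ell^2$. There are an integer $T=\Theta(n^2/\ell^2)$ and an adversary with the following property. Starting with all $T$ units on one node, every integral matching-based algorithm with lookahead $\ell$ leaves some node empty at all times. In particular, the gap is always $\Omega(n/\ell^2)$. All graphs are trees of maximum degree $O(\ell^2)$.*

In Theorem 4 we counted only the shipped nodes whose loads stayed unchanged. Here that is insufficient, because the algorithm may keep most of a pool's excess on a few moving nodes. We need every shipment to carry a fixed fraction of the excess, wherever it is held.

Use the framework of Section 3.1 with
$$r=6\ell^2,\qquad h=20r,\qquad k=\ell(\ell+2),\qquad T=r(K-2)^2.$$
Thus $m=732\ell^2$ and $K\ge3$. A phase has two epochs. Let $w^\circ$ be the loads between them, and put $\delta^\circ=w^\circ-a$.

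**The first decision.** At the start of the phase, the adversary fixes the second epoch. It divides each pool into the following stars, all with guards from $\mathrm{Mid}$.

- There are $\ell+2$ *envelopes*. Their leaf sets are $\mathrm{Top}$, $\mathrm{Bot}$, and $\{c\}$ for each $c\in C$.
- There are $\ell+1$ *trial stars*, each with $\ell$ leaves from $\mathrm{Mid}$.
- One *hub* contains all remaining nodes, including the stayers.

Each envelope and trial star is adjacent to its hub. The hubs form a path, and the spare nodes are leaves of the last one. The guards and trial leaves use $3\ell^2+5\ell$ nodes of $\mathrm{Mid}$. The other $9\ell^2-6\ell\ge\ell(\ell+1)$ are hub leaves.

**The second decision.** At the start of the second epoch, the adversary sees $w^\circ$ and fixes the next pools. The envelope of $\mathrm{Top}$ is shipped left and that of $\mathrm{Bot}$ is shipped right. The envelope of $c\in C$ is shipped left if $\delta^\circ(c)\ge0$, and right otherwise. Envelopes travel together with their guards. Using $\ell(\ell+1)$ hub leaves from $\mathrm{Mid}$, the adversary pads both shipments to exactly $k$ core nodes.

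At most $\ell$ leaves of the pool took part in an exchange in the first epoch. Hence some trial star has $w^\circ=w$ on all its nodes. The leaves of one such star become $C'$.

**Lemma 7.** *Inequality (3) holds for $1<j<K$.*

*Proof.* Apply (1) to the first epoch as in Theorem 4. This gives
$$\begin{aligned}\Lambda_j\le{}&w^\circ(L_j)-w^\circ(R_j)+\delta^\circ(\mathrm{Up})-\delta^\circ(\mathrm{Low})\\&-|\delta^\circ|(\mathrm{Mid})+|\delta^\circ|(C).\end{aligned}$$
On $C$ we have $|\delta^\circ|=\varepsilon\delta^\circ$, by the second decision. On the shipped nodes of $\mathrm{Mid}$ we have $-|\delta^\circ|\le\varepsilon\delta^\circ$. The pool has equally many nodes of each sign, so
$$\Lambda_j\le\sum_v\varepsilon(v)w^\circ(v)-|\delta^\circ|(U).$$

For the second epoch, let $\Gamma$ consist of the guards of this pool's hub and trial stars. Take as cells $L_j$, $R_j$, each whole envelope, and each remaining node. These satisfy the hypothesis of Lemma 1, and $\varepsilon$ is constant on every cell. Apply (1) with $f(w)=\sum_v\varepsilon(v)w(v)-|w-a|(U\setminus\Gamma)$. Since $\Gamma\subseteq U$ and $C'\subseteq U\setminus\Gamma$, inequality (3) follows. ∎

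The next lemma shows what the envelopes deliver.

**Lemma 8.** *Let $A_L,A_R$ be the left and right shipments of a pool. For every real $x$,*
$$(w'-x)_+(A_L)\ge\tfrac14\left(N^++\tfrac m2(a-x)\right),$$
$$(x-w')_+(A_R)\ge\tfrac14\left(N^-+\tfrac m2(x-a)\right).$$

*Proof.* We prove the first inequality; the second is symmetric. Let $C^+=\{c\in C:\delta^\circ(c)\ge0\}$.

By the last part of Lemma 1, applied to the second epoch, there is a set $W$ of guards of left-going envelopes such that $S=\mathrm{Top}\cup C^+\cup W$ satisfies $w'(S)=w^\circ(S)$. We have $S\subseteq A_L$ and $h\le|S|\le h+k\le h+r$.

The nodes of $\mathrm{Top}\cup W$ were leaves in the first epoch. By Lemma 1 again, there is $D\subseteq C$ such that the load of $\mathrm{Top}\cup W\cup D$ was conserved in that epoch. Since $\delta^\circ(C^+)\ge\delta^\circ(D)$,
$$(w'-a)(S)\ge\delta(\mathrm{Top}\cup W\cup D)\ge\delta(\mathrm{Top})-\delta_-(\mathrm{Core}).\tag{4}$$

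Choose a set $Z\subseteq\mathrm{Top}$ of $h-2\ell$ nodes whose loads did not change during the phase. Put $\beta=(m/2-|S|)/|Z|$. Then $2h\le\beta|Z|\le2h+r\le3|Z|$, and
$$\beta\,(w'-a)(Z)\ge2h(\mathrm{hi}-a)\ge\delta(\mathrm{Up}\setminus\mathrm{Top}).\tag{5}$$

The weights $\theta=(\mathbf 1_S+\beta\mathbf 1_Z)/4$ lie in $[0,1]$, are supported on $A_L$, and sum to $m/8$. By (4) and (5), $\sum_v\theta(v)(w'(v)-a)\ge N^+/4$. Summing $(w'-x)_+\ge\theta\cdot(w'-x)$ over $A_L$ finishes the proof. ∎

The algorithm might also try to make $N$ small by accumulating load on future guards. The trial stars prevent this.

**Lemma 9.** *At the start of every phase, every pool satisfies $N\ge15r\sigma$.*

*Proof.* Initially $\sigma=0$ and $N\ge0$. For a later phase, we use primes and let $E$ be the guards of the trial star whose leaves became $C'$. The nodes of $E$ are leaves of the new pool.

The loads in that trial star did not change in the first epoch. By Lemma 1, there are disjoint sets $\Gamma_c\subseteq E$, for $c\in C'$, with $w'(\{c\}\cup\Gamma_c)=w(\{c\}\cup\Gamma_c)$. These nodes belonged to $\mathrm{Mid}$, so by Claim 2 each set $\{c\}\cup\Gamma_c$ has mean in $[\mathrm{lo}',\mathrm{hi}']$. This interval also contains $a'$. Hence
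$$|\delta'(c)|\le|\delta'|(\Gamma_c)+(1+|\Gamma_c|)\sigma',$$
and summing gives $|\delta'|(C')\le|\delta'|(E)+2\ell\sigma'$. Also, $|\delta'|(\mathrm{Mid}')\le(2r-\ell)\sigma'$. By (2),
$$N'\ge|\delta'|\bigl(P'\setminus(C'\cup E)\bigr)-4r\sigma'.$$
At least $h-\ell$ nodes of each of $\mathrm{Top}'$ and $\mathrm{Bot}'$ lie outside $E$. Thus $N'\ge(h-\ell-4r)\sigma'\ge15r\sigma'$. ∎

*Proof of Theorem 6.* Every pool satisfies $w(P)=ma+N^+-N^-$. For $1<j<K$, it follows that
$$\begin{aligned}\Lambda_{j-1}-2\Lambda_j+\Lambda_{j+1}&=w(P_{j+1})-w(P_{j-1})+N_{j+1}+N_{j-1}-2N_j\\&=m(a_{j+1}-a_{j-1})+2N^+_{j+1}+2N^-_{j-1}-2N_j.\end{aligned}$$
Apply Lemma 8 to pools $j+1$ and $j-1$ with $x=a'_j$, and substitute in Lemma 3. With Lemma 9, this gives
$$\begin{aligned}\Lambda'_j&\ge\Lambda_j-6r\sigma_j+\tfrac14\left(\Lambda_{j-1}-2\Lambda_j+\Lambda_{j+1}+2N_j\right)\\&\ge\tfrac14\left(\Lambda_{j-1}+2\Lambda_j+\Lambda_{j+1}\right)+r\sigma_j.\end{aligned}$$
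If $\sigma_j=0$, Lemma 3 directly gives $\Lambda'_j\ge\Lambda_j$. Otherwise, integrality gives $\sigma_j\ge1$. In both cases,
$$\Lambda'_j\ge\min\left\{\Lambda_j,\ \tfrac14(\Lambda_{j-1}+2\Lambda_j+\Lambda_{j+1})+r\right\}.\tag{6}$$

Define
$$B_j=T-2r\bigl((K-1-j)_+\bigr)^2.$$
We show by induction that $\Lambda_j\ge B_j$ for all $j$ at the start of every phase. Initially $\Lambda_j=T$. For the inductive step, there are three cases.

- For $1<j<K$, we have $\tfrac14(B_{j-1}+2B_j+B_{j+1})\ge B_j-r$, so (6) preserves the bound.
- For $j=1$, Lemma 9 gives $\Lambda'_1\ge-w'(R'_1)\ge-T=B_1$.
- For $j=K$, note that (2) gives $N_i\le w(P_i)$, so $\Lambda_i\le T-2w(R_i)$ for every pool in every phase. The first case gives $\Lambda'_{K-1}\ge B_{K-1}=T$. Hence $P'_K$ and the spare nodes hold no load, and $\Lambda'_K=T=B_K$.

The last pool therefore holds no load at the start of any phase. If all nodes were nonempty after some round, the algorithm could stay idle until the next phase and contradict this. So some node is always empty, and the gap is at least $T/n$. Finally, $n<(K+1)m\le4(K-2)m$, so $T=r(K-2)^2=\Theta(n^2/\ell^2)$. ∎

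A simple algorithm shows that the gap must shrink as $\ell$ grows.

**Proposition 10.** *A centralized integral matching-based algorithm with lookahead $\ell\ge0$ eventually reaches gap at most $1+(n-2)/(\ell+1)$.*

*Proof.* Suppose an integer $a$ strictly between the extreme loads is the load of at most $\ell$ nodes. Start with the set of nodes heavier than $a$. For each of the next $\ell+1$ graphs, add one outside neighbor to this set, stopping when a node lighter than $a$ is added. Tracing back gives a path, with increasing rounds, from a node heavier than $a$ to one lighter than $a$. Sending one unit along it decreases the integer $\sum_vw(v)^2$.

When this is no longer possible, every integer strictly between the extremes is the load of at least $\ell+1$ nodes. The bound follows. ∎

### 4.2 Bounded degree

Our adversaries use degrees that grow with $\ell$. We now show that this is necessary.

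**Lemma 11.** *Let $\Delta\ge2$. From any $\kappa=3\Delta-2$ connected graphs on $V$ of maximum degree at most $\Delta$, one can choose a matching in each so that their union is a spanning tree.*

*Proof.* Give each graph its own color, keeping parallel edges distinct. Two distinct edges *clash* if they have the same color and share an endpoint. Let $F$ be a largest clash-free forest on $V$, and suppose it is disconnected.

For a sequence of edges $x_1,\dots,x_p$, let $Y_i$ be the edges of $F$ that clash with $x_i$. Call the sequence a *chain* if, for each $i$:

1. $x_i$ joins two components of $F-(Y_1\cup\dots\cup Y_{i-1})$;
2. $x_i$ neither equals nor clashes with an edge of $\{x_j\}\cup Y_j$, for any $j<i$.

In a chain, $x_i\notin F$, and the sets $Y_i$ are disjoint and have size at most two.

A chain whose sets $Y_i$ are all nonempty can be extended. To see this, let $q=\sum_i|Y_i|$. Deleting these edges from $F$ leaves at least $q+2$ components, so at least $\kappa(q+1)$ edges satisfy condition 1. Each $\{x_i\}\cup Y_i$ is a monochromatic path. Through condition 2, it excludes at most
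$$(|Y_i|+2)\Delta-(|Y_i|+1)\le\kappa|Y_i|$$
edges. Some edge therefore satisfies both conditions.

As $F$ is finite, repeated extension ends in a *complete* chain, in which $Y_p$ is empty and all earlier $Y_i$ are nonempty. Among all largest clash-free forests and their complete chains, choose one with $(|Y_1|,\dots,|Y_p|)$ lexicographically smallest.

The graph $F+x_p$ is clash-free, so it contains a cycle. By condition 1, the cycle meets some $Y_i$ with $i<p$. Take the least such $i$ and a cycle edge $y\in Y_i$. Then $F'=F+x_p-y$ is another largest clash-free forest.

For $j\le i$, the cycle avoids $Y_1\cup\dots\cup Y_{j-1}$, so deleting this set leaves the same components in $F$ and $F'$. Moreover, $x_p$ clashes with no earlier $x_j$. Thus $x_1,\dots,x_i$ is a chain for $F'$, with sets $Y_1,\dots,Y_{i-1},Y_i\setminus\{y\}$. Completing it contradicts lexicographic minimality. ∎

**Theorem 12.** *Consider integral matching-based balancing on graphs of maximum degree at most $\Delta$, where $2\le\Delta<n$.*

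1. *If $\ell\ge3\Delta-3$, a centralized algorithm reaches perfect balance within $2n(3\Delta-2)$ rounds.*
2. *If $\ell\le(\Delta-1)/4$, there are initial loads from which an adversary prevents perfect balance forever.*

*Proof.* For the first part, use windows of $3\Delta-2$ rounds. At the start of each window, compute the tree of Lemma 11.

Given an integer $a$ strictly between the extreme loads, choose $u,v$ at minimum tree distance with $w(u)>a>w(v)$. The inner nodes of their path have load exactly $a$. Send $\min(w(u)-a,a-w(v))$ units towards $v$ over each path edge, in that edge's round. This amount is at most $a$, so the transfers are feasible in any order. The number of nodes with load $a$ increases.

Repeat with $a=\lfloor T/n\rfloor$ until no load is smaller, and then with $a=\lceil T/n\rceil$ until no load is larger. Each stage takes at most $n$ windows, and the second preserves the guarantee of the first.

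For the second part, the case $\ell=0$ is the theorem of [GMPS21], which keeps gap at least $n-1\ge2$ on lines. Let $\ell\ge1$. Use one star on a fixed set of $4\ell+1$ nodes. The other nodes form a path with one end attached to the on-duty guard, so all degrees are at most $4\ell+1$. Initially one leaf has load $2$, another has load $0$, and all other nodes have load $1$.

Let $\nu(S)$ count the nodes of $S$ whose load is not $1$. At the start of an epoch, choose the next guards $C'$ among the leaves so as to minimize $\nu(C')$. Let $H$ be the other $2\ell+1$ leaves. We maintain
$$I:=\nu(H)+\nu(C')-\nu(C)\ge1,$$
which holds initially.

Put $J=\nu(H)-\nu(C')-\nu(C)$. If $\nu(C')=0$, then $J=I\ge1$. Otherwise $\nu(H)=2\ell+1$, and again $J\ge1$.

Apply Lemma 1 with the path and the individual leaves as cells. Every leaf whose load changes can be assigned its own guard whose load changes. Such a guard has load different from $1$ before or after the epoch. Thus at most $\nu(C)+\nu'(C)$ leaves change load, and
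$$I'=\nu'(H)+\nu'(C)-\nu'(C')\ge J\ge1.$$
So at the start of every epoch some load differs from $1$. Since $T=n$, the gap is at least $2$. ∎

## 5 Discussion

The impossibility of [GMPS21] disappears under any positive rate of random noise. In contrast, it survives any constant delay of the adversary, with a constant-factor loss in the gap, even when the algorithm is told the coming graphs.

For growing $\ell$, we have not determined the best achievable gap. Our bounds are $\Omega(n/\ell^2)$ and $O(1+n/\ell)$. The extra factor in the lower bound comes from using $\Theta(\ell)$ auxiliary stars per pool, each with $\ell$ guards. We also do not know whether Theorem 4 is tight for all $\sqrt n<\ell\le n$, or whether lookahead one or two gives perfect balance on lines.

Finally, our algorithms use global knowledge, and our lower bounds rely on the matching constraint. It remains open how much lookahead helps when each node learns only its own future neighbors, with either one or two exchanges per round.
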